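\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\tq}{\boldsymbol{\tau}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Randomization Restores a Global Margin Against Exogenous Disturbances in Digital Attitude Control of a Known Triaxial Body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global robustness of attitude controllers is usually proved in continuous time, whereas a flight computer holds a bounded torque over each sampling period. This paper shows that, for a rigid body with three distinct principal moments, a global guarantee in the digital setting depends on whether the controller may randomize. We assume known inertia, exact state measurements, and a disturbance that is an arbitrary bounded function of time, independent of the controller's random numbers. Let $K$ be the available angular acceleration and $h$ the sampling period. For every disturbance bound $\bar d\le c\min\{K,h^{-2}\}$, where $c>0$ depends only on the inertia, we construct a randomized, unwinding-free controller that recovers almost surely from every initial state. Its ultimate attitude error is $O(\bar dh^2)$, and its expected recovery time from a large spin rate $\Omega$ is $O(\Omega^2)$. In contrast, every deterministic controller with bounded held torque lets a sufficiently fast tumble diverge under some disturbance of the same class, however small $\bar d$ is. We also prove that no randomized controller improves the worst-case recovery time by more than a factor of order $\log^3\Omega$.
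\end{abstract}

\section{Introduction}
\subsection{Motivation}
Sliding mode control rests on a simple principle: a switching gain that dominates a matched disturbance rejects it from every initial state. For attitude control, this suggests that a vehicle with enough torque can be recovered from any tumble.

Yazdanshenas and Faieghi \cite{source} pursue this goal for quadrotors. They ask for global ultimate boundedness under bounded disturbances, freedom from unwinding, and gains that do not grow excessively. They run their attitude law at 500 Hz on a microcontroller and test it by throwing the vehicle. Their analysis, however, uses continuous time and unlimited torque. This leaves a basic question: can \textit{any} controller with a fixed update rate and a fixed torque limit provide the global guarantee?

The difficulty is that the angular velocity of a tumbling body oscillates in the body frame, at a frequency that grows with the spin. A held torque largely averages out over this oscillation. A bounded disturbance can oscillate in step with it. Such a disturbance needs no feedback, since the motion under a deterministic controller can be computed in advance. We show that this defeats every deterministic design, and that a controller can overcome it by making its own motion unpredictable.

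\subsection{Contributions}
For a body with three distinct and known principal moments, exact measurements, and an ideal zero-order hold, we prove the following.
\begin{enumerate}[label=\roman*.]
\item \textit{A randomized controller is globally robust} (Theorem \ref{th:random}). If $\bar dh^2$ is small, a torque of order $\bar d$ suffices for almost sure recovery from every initial state, under every disturbance bounded by $\bar d$ that does not depend on the random numbers. No smoothness or statistical model of the disturbance is needed.
\item \textit{No deterministic controller is globally robust} (Theorem \ref{th:det}). This holds for every torque limit, sampling period and $\bar d>0$, with arbitrary memory and gain adaptation. We give an explicit spin rate beyond which recovery cannot be guaranteed.
\item \textit{The recovery time is nearly optimal} (Theorem \ref{th:time}). Our controller takes expected time $O(\Omega^2)$. Every controller with bounded held torque needs time of order at least $\Omega^2/\log^3\Omega$ in the worst case.
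\end{enumerate}
Thus the global disturbance margin is zero for deterministic controllers and positive for randomized ones. The separation arises although there is nothing to identify or estimate.

\section{Related Work}
\subsection{Global attitude control in continuous time}
A torque opposed to the angular momentum removes any spin in time proportional to that spin, as in the theory of norm-invariant systems \cite{athans}. Variable structure laws give global robustness under input saturation \cite{boskovic}. Continuous feedback cannot globally stabilize an attitude \cite{bhat}, which has motivated hybrid laws \cite{mayhew} and sign-corrected quaternion sliding variables \cite{lopezslotine,lopez,source}. The obstruction studied here is different from this topological one. It concerns Euler's equations alone, and logic variables do not remove it.

\subsection{Sampled-data control}
Emulation of a continuous design gives semiglobal practical guarantees, with a sampling period that depends on the set of initial states \cite{laila}. Sufficient conditions for robust global stabilization at a positive sampling rate appear in \cite{karafyllis}. Instabilities of particular sampled magnetic detumbling laws are analyzed in \cite{detumble}. Our lower bounds apply to all controllers, with three independent torques.

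\subsection{Rigid bodies under body-fixed torques}
Motion under a constant body-fixed torque is the classical self-excited rigid body problem \cite{leimanis,livneh}. Averaging over the free motion \cite{chernousko} and separatrix crossing \cite{bao} are well developed. We use the standard first integrals and angle variables of this theory. The estimates we need, which must hold for merely measurable disturbances, are proved below.

\subsection{Randomization against unknown signals}
Random codes protect against arbitrarily varying channels \cite{blackwell}, and random test signals permit identification and adaptive control under arbitrary noise \cite{amelin}. Our controller borrows two ideas from spread-spectrum communication \cite{pickholtz}: a secret carrier frequency and random phase reversals. The reversals are also related to random dynamical decoupling \cite{viola}. Here the carrier is the body's own nutation, which the disturbance can shift, and controlling this back-action is the main step of the proof. We know of no earlier published separation between deterministic and randomized attitude control.

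\section{Preliminaries}
\subsection{Notations}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis. A unit quaternion is $\mathbf q=[q_w,\vec{\mathbf q}^\top]^\top$, with conjugate $\mathbf q^*$ and product $\otimes$. We set $\sgn_+(s)=1$ for $s\ge0$ and $\sgn_+(s)=-1$ otherwise. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on the inertia, and may change between lines.

\subsection{Attitude dynamics}
We use the rotational model of \cite{source},
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot{\mathbf q}&=\tfrac12\mathbf q\otimes[0,\om^\top]^\top,\\
\dot{\om}&=\J^{-1}(-\om\times\J\om+\tq)+\mathbf d_\alpha ,
\end{aligned}
\end{equation}
in principal axes, with $\J=\diag(J_1,J_2,J_3)$ and $J_1<J_2<J_3$. Put
\begin{gather*}
\alpha_1=\tfrac{J_3-J_2}{J_1},\qquad \alpha_2=\tfrac{J_3-J_1}{J_2},\qquad \alpha_3=\tfrac{J_2-J_1}{J_3},\\
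\mathbf S=\diag\bigl(\sqrt{\alpha_2\alpha_3},-\sqrt{\alpha_1\alpha_3},\sqrt{\alpha_1\alpha_2}\bigr).
\end{gather*}
Measure time in a unit $t_0$, to be chosen later, and define
\[
\mathbf x=[x,y,z]^\top=t_0\mathbf S\om,\quad \mathbf u=t_0^2\mathbf S\J^{-1}\tq,\quad \mathbf d=t_0^2\mathbf S\mathbf d_\alpha .
\]
With $\mathbf w=\mathbf u+\mathbf d$, Euler's equations become
\begin{equation}\label{eq:normal}
\dot x=yz+w_1,\quad \dot y=-xz+w_2,\quad \dot z=xy+w_3 .
\end{equation}
In the coordinates $p_\pm=z\pm x$, they read
\begin{equation}\label{eq:p}
\dot p_\pm=\pm yp_\pm+w_3\pm w_1,\quad \dot y=\tfrac14(p_-^2-p_+^2)+w_2 .
\end{equation}
The free motion conserves
\[
\rho=\sqrt{y^2+\min\{x^2,z^2\}},\quad R=\sqrt{y^2+\max\{x^2,z^2\}},
\]
and in general $|\dot\rho|,|\dot R|\le\|\mathbf w\|$. Note that $\rho\le R\le\|\mathbf x\|\le\sqrt2R$. The quantity $\rho$ is the distance to the nearer of the two stable spin axes.

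The separatrix planes $p_\pm=0$ cut $\mathbb R^3$ into four sectors. System \eqref{eq:normal} is unchanged if we exchange $x$ and $z$, or reverse the signs of two coordinates, and transform $\mathbf w$ in the same way. These symmetries carry any sector to $\mathcal Q=\{z\ge|x|\}$. On $\mathcal Q$, define
\[
H=p_+p_-=R^2-\rho^2,\quad \theta=\arg(z+\ii y)\in[-\tfrac\pi2,\tfrac\pi2].
\]
Direct differentiation on $\mathcal Q$ gives
\begin{gather}
\rho\dot\rho=xw_1+yw_2,\qquad R\dot R=yw_2+zw_3,\label{eq:rho}\\
\dot H=2zw_3-2xw_1,\label{eq:H}\\
|\dot\theta+x|=|zw_2-yw_3|/R^2\le\|\mathbf w\|/R.\label{eq:theta}
\end{gather}

\subsection{A maximal inequality}
A bounded signal cannot resonate with many frequencies at once. We use this fact in the following form.

\begin{theorem}[Carleson--Hunt {\cite[Ch.~6]{grafakos}}]\label{th:CH}
There is an absolute constant $C$ such that, for every interval $[a,b]$ and $f\in L^2[a,b]$,
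\[
\int_{\mathbb R}\sup_{a\le s\le b}\Bigl|\int_a^sf(t)e^{\ii\lambda t}dt\Bigr|^2d\lambda\le C\int_a^b|f|^2dt .
\]
\end{theorem}

\section{Problem Statement}
Given a desired attitude $\mathbf q_d(t)$, let $\mathbf q_e=\mathbf q_d^*\otimes\mathbf q$, and let $\vartheta_e\in[0,\pi]$ be the angle of the rotation it represents. Let $\om_d$ be the angular velocity of $\mathbf q_d$ in its own frame. The rate error $\om_e$ is $\om$ minus this velocity expressed in the body frame.

\begin{definition}[Digital controller]
A digital controller with period $h$ and authority $K$ selects, at each time $lh$ with $l=0,1,\dots$, a torque with $\|\J^{-1}\tq\|\le K$, and holds it until $(l+1)h$. It is \emph{deterministic} if the torque is a measurable function of the state history up to $lh$. It is \emph{randomized} if the torque may also depend on a random seed.
\end{definition}

\noindent\textbf{Problem Statement:} \textit{Decide whether a single digital controller can bring $\vartheta_e$ and $\om_e$ into a small neighborhood of zero and keep them there, from every initial state and for every disturbance allowed by the following assumptions.}

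\begin{assumption}\label{as:J}
$\J$ is known and has three distinct eigenvalues. The state is measured exactly.
\end{assumption}

\begin{assumption}\label{as:d}
The disturbance is \emph{exogenous}: $\mathbf d_\alpha$ is a measurable function of time that does not depend on the seed. It satisfies $\|\mathbf d_\alpha(t)\|\le\bar d$ for a given $\bar d>0$.
\end{assumption}

\begin{assumption}\label{as:ref}
The reference satisfies $\|\om_d\|^2+\|\dot{\om}_d\|\le\bar d$. In particular, every constant reference is allowed.
\end{assumption}

The disturbance may be designed with full knowledge of the algorithm and the initial state. Only the seed is hidden from it.

We answer the question in three parts. Section \ref{se:random} constructs a randomized solution. Section \ref{se:det} excludes deterministic solutions. Section \ref{se:time} bounds the recovery time of all solutions from below.

\section{Randomized Attitude Control}\label{se:random}
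In this section $\bar dh^2$ is small, and $t_0$ is the largest multiple of $h$ with $t_0^2\|\mathbf S\|\bar d\le1$. Then $\|\mathbf d\|\le1$, and $t_0$ is comparable to $\bar d^{-1/2}$. The normalized sampling period $\eta=h/t_0$ is small, and $1/\eta$ is an integer.

\subsection{Phase and frequency of the nutation}
On the part of $\mathcal Q$ where $k=\rho/R\in(0,1)$, write $x+\ii y=\rho e^{-\ii\sigma}$. The free motion satisfies $\dot\sigma=z=(R^2-\rho^2\sin^2\sigma)^{1/2}$. Define its frequency $\nu$ and phase $\psi$ by
\begin{align*}
\frac{2\pi}{\nu}&=\int_0^{2\pi}\frac{ds}{\sqrt{R^2-\rho^2\sin^2s}},\\
\psi&=\nu\int_0^{\sigma}\frac{ds}{\sqrt{R^2-\rho^2\sin^2s}} .
\end{align*}
It follows that
\begin{equation}\label{eq:nuR}
\nu\le R\le\sqrt{\nu^2+\rho^2}.
\end{equation}
The functions $\rho$ and $\nu$ are homogeneous of degree one in $\mathbf x$, so their gradients are smooth functions of $(\psi,k)$. The half-turn $(x,y,z)\mapsto(-x,-y,z)$ preserves $\rho$ and $\nu$ and adds $\pi$ to $\psi$. Also, $\partial\rho/\partial z=0$ and $\partial\nu/\partial z>0$. Therefore
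\begin{equation}\label{eq:grad}
\nabla\rho=\mathbf a(\psi,k),\qquad \nabla\nu=\beta(k)\mathbf e_3+\mathbf b(\psi,k),
\end{equation}
where $\mathbf a(\psi+\pi,k)=-\mathbf a(\psi,k)$, $\beta>0$, and $\mathbf b$ has zero mean in $\psi$.

We use these coordinates only for $k\in[1/160,1/2]$. Since $\psi$ and $k$ are homogeneous of degree zero, for bounded $\mathbf w$ we have
\begin{equation}\label{eq:aa}
\begin{aligned}
\dot\rho&=\mathbf a\cdot\mathbf w,& \dot\nu&=\beta w_3+\mathbf b\cdot\mathbf w,\\
\dot k&=O(1/R),& \dot\psi&=\nu+O(1/R).
\end{aligned}
\end{equation}

\subsection{Control law}
The controller passes once through three modes. All tests are made at sampling instants.

\subsubsection{Recovery}
While $\|\J\om\|>J_1/(2h)$, perform a complete \textit{round} and then test again. At the start of a round, set $r=R$ and apply a symmetry so that $\mathbf x\in\mathcal Q$.

\textit{Step 1.} Apply $\mathbf u=200\mathbf e_3$ until $R\ge8r$.

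\textit{Step 2.} Reset the clock and divide time into blocks $\mathcal B_n=[3n,3n+3)$, $n\ge0$. Write $\rho_n,\nu_n,\beta_n$ for the values at time $3n$. Stop at the first index $n=N$ for which
\[
\rho_n\notin(r/8,2r)\quad\text{or}\quad n=N_*:=\lceil A\eta r^2\rceil ,
\]
where $A$ is a constant fixed in Lemma \ref{le:round}. If $N>0$, draw $Z$ uniformly from $[8r,16r]$ and fair bits $\xi_0,\xi_1,\ldots\in\{0,1\}$, all independently of each other and of the past. Set
\[
Z_n=\nu_0+(Z-\nu_0)\min\{1,n/r\}.
\]
On the three unit intervals of $\mathcal B_n$, let $u_3$ take the successive values
\begin{equation}\label{eq:u3}
\frac{Z_{n+1}-\nu_n}{\beta_n},\qquad \frac{\pi\xi_n}{\beta_n},\qquad -\frac{\pi\xi_n}{\beta_n}.
\end{equation}
On each sampling interval $[l\eta,(l+1)\eta)$, set
\begin{equation}\label{eq:u1}
u_1=-\theta(l\eta),\qquad u_2=0 .
\end{equation}

\textit{Step 3.} If $\rho_N>r/8$, end the round. Otherwise, apply $\mathbf u=-200\mathbf e_3$ until $R\le r/2$.

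The first value in \eqref{eq:u3} steers the nutation frequency to the secret value $Z$. The other two advance the phase by about $\pi\xi_n$. The feedback \eqref{eq:u1} damps the nutation through its jumps at the sampling instants.

Both sources of randomness matter in the analysis. The damping reduces $\rho$ at a rate of order $1/(\eta r)$. The secret frequency reduces the effect of the disturbance from order $1$ to order $r^{-1/2}$, which is still too large. The phase reversals cancel this leading term and leave a bias of order $1/r$, which the damping overcomes when $\eta$ is small.

\subsubsection{Braking}
Until $\|\om\|\le2\sqrt{\bar d}$, apply the sampled sliding mode law
\begin{equation}\label{eq:brake}
\tq=-4J_3\bar d\,\J\om/\|\J\om\| .
\end{equation}

\subsubsection{Tracking}
On entering this mode, choose the sign of $\mathbf q$ by the $\sgn_+$ rule of \cite{lopezslotine,source}, so that $\mathbf q_e=\exp(\mathbf v_0/2)$ with $\|\mathbf v_0\|=\vartheta_e\le\pi$. Define the intermediate reference
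\[
\mathbf q_c(t)=\mathbf q_d(t)\otimes\exp(\mathbf v(t)/2).
\]
Here $\mathbf v$ is the cubic that starts at $\mathbf v_0$, matches the current angular velocity, and reaches $\mathbf v=\dot{\mathbf v}=\mathbf0$ after the physical time $\bar d^{-1/2}$. Afterwards $\mathbf v=\mathbf 0$. The matching is possible because the exponential map is nonsingular for $\|\mathbf v_0\|\le\pi$. Let $\boldsymbol\zeta$ be twice the vector part of $\mathbf q_c^*\otimes\mathbf q$, and apply the sampled law
\begin{equation}\label{eq:deadbeat}
\J^{-1}\tq=-\boldsymbol\zeta/h^2-3\dot{\boldsymbol\zeta}/(2h).
\end{equation}

\subsection{Analysis of one round}
Condition on the history before the round. Then $r$, $\nu_0$ and the signal $\mathbf d$ are fixed. The entry test implies
\[
\mu:=1/(\eta r)\le C ,
\]
so $r\to\infty$ as $\eta\to0$. Below, $o(\cdot)$ refers to $\eta\to0$ with $A$ fixed, uniformly in $r$, $\mathbf d$ and the history.

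In Step 1, $w_3\pm w_1>0$. By \eqref{eq:p}, $p_\pm>0$ at all positive times, so the state stays in $\mathcal Q$. By \eqref{eq:H}, $\dot H\ge396z\ge396\sqrt H$, and hence $R\ge\sqrt H\ge198t$. Step 1 therefore lasts less than $r/2$. Since $|\dot\rho|\le1$ by \eqref{eq:rho},
\begin{equation}\label{eq:start}
\rho_0\le3r/2,\qquad 7.8r\le\nu_0\le8r+O(1).
\end{equation}

For Step 2, assume $N>0$ and define
\begin{align*}
F_n(\lambda)&=\sup_{s\in\mathcal B_n}\Bigl\|\int_{3n}^s\mathbf d(t)e^{\ii\lambda t}dt\Bigr\|,\\
m_n&=\sum_{j\ne0}j^{-2}F_n(jZ_n).
\end{align*}
The variable $m_n$ depends on $Z$ but not on the bits, and $m_n\le C$. For $n\ge1$, the density of $Z_n$ is at most $1/(8\min\{n,r\})$. Theorem \ref{th:CH} and Minkowski's inequality give $\E m_n^2\le C/\min\{n,r\}$. Consequently,
\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{n=0}^{N_*}\E m_n^2\le C(\log r+A\eta r)=o(r).
\end{equation}
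For any Lipschitz amplitude $\mathbf f$ on $\mathcal B_n$ and any $t\in\mathcal B_n$, integration by parts gives
\begin{equation}\label{eq:parts}
\Bigl|\int_{3n}^t\mathbf f\cdot\mathbf d\,e^{\ii\lambda s}ds\Bigr|\le\bigl(\|\mathbf f\|_\infty+3\|\dot{\mathbf f}\|_\infty\bigr)F_n(\lambda).
\end{equation}
This bound holds along each trajectory, so $\mathbf f$ may depend on the disturbance and the seed in any way.

\begin{lemma}[Frequency regulation]\label{le:freq}
Let $\eta$ be small. On each block of Step 2, and on one further block run with the same law, we have $r/9\le\rho\le3r$, $7r\le R\le17r$, $\|\mathbf u\|\le C$ and $|\dot\psi-Z_n|\le C$. Moreover,
\begin{equation}\label{eq:expand}
\nu(t)=\nu_n+\beta_n\int_{3n}^tw_3\,ds+O(m_n+\mu),\quad t\in\mathcal B_n,
\end{equation}
and $I_n:=\int_{\mathcal B_n}\mathbf a\cdot\mathbf d\,dt$ satisfies $|I_n|\le Cm_n$.
\end{lemma}

\begin{proof}
Let $C_1=9\sup\|\nabla\nu\|$ over our range of $k$. We show by induction that $|\nu_n-Z_n|\le C_1+1$. This holds for $n=0$.

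Assume it for $n$. Since $|Z_{n+1}-Z_n|\le9$, the input is bounded on $\mathcal B_n$, and $\rho,R,\nu$ change there by $O(1)$. The stopping rule, \eqref{eq:nuR} and \eqref{eq:start} give the stated ranges, which keep $k$ in $[1/160,1/2]$. By \eqref{eq:aa}, $\phi=\psi-Z_nt$ has bounded derivative.

Let $\mathbf g$ be $\mathbf a$ or $\mathbf b$. Its Fourier series $\sum_{j\ne0}\mathbf g_j(k)e^{\ii j\psi}$ has $\|\mathbf g_j\|+\|\partial_k\mathbf g_j\|\le Cj^{-4}$. Applying \eqref{eq:parts} to $\mathbf f=\mathbf g_j(k)e^{\ii j\phi}$ and $\lambda=jZ_n$, and summing over $j$, yields
\[
\Bigl|\int_{3n}^t\mathbf g\cdot\mathbf d\,ds\Bigr|\le Cm_n .
\]
The same argument applies to the control. For a bounded step function with $P$ pieces, the analogue of $F_n(\lambda)$ is at most $CP/|\lambda|$. Therefore
\[
\int_{3n}^tb_1u_1\,ds=O(\mu),\qquad \int_{3n}^tb_3u_3\,ds=O(1/r).
\]
Since $\beta=\beta_n+O(1/r)$ and $1/r\le\mu$, we obtain \eqref{eq:expand}.

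Finally, by \eqref{eq:u3}, the contribution of $u_3$ to $\nu_{n+1}-\nu_n$ is $Z_{n+1}-\nu_n+O(1/r)$. The remaining input has norm at most $1+\pi/2<3$ and contributes at most $C_1$. This closes the induction for large $r$.
\end{proof}

\begin{lemma}[Cancellation of the disturbance]\label{le:cancel}
The total contribution of the disturbance to $\rho$ in Step 2 satisfies $\E\bigl|\sum_{n<N}I_n\bigr|=o(r)$.
\end{lemma}

\begin{proof}
The event $\{N>n\}$ is determined by $Z,\xi_0,\dots,\xi_{n-1}$. On this event, compare the two continuations with $\xi_n=0$ and $\xi_n=1$, all other random variables being equal. Run both through $\mathcal B_{n+1}$, regardless of the stopping rule, and mark them by superscripts $0$ and $1$. Put
\[
\varepsilon_n=m_n+m_{n+1}+\mu ,
\]
which is the same for both.

On $\mathcal B_n$, the difference $\beta_n(u_3^1-u_3^0)$ takes the values $0,\pi,-\pi$. Its integral is $0$ and its double integral is $\pi$. The term $d_3$ cancels when we subtract the two versions of \eqref{eq:expand}. Thus, at time $3n+3$,
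\[
\nu^1-\nu^0=O(\varepsilon_n),\qquad \chi:=\psi^1-\psi^0-\pi=O(\varepsilon_n).
\]
Also $k^1-k^0=O(1/r)$ on both blocks. By \eqref{eq:u3}, $u_3^1-u_3^0=O(\varepsilon_n)$ on $\mathcal B_{n+1}$. A second use of \eqref{eq:expand} and \eqref{eq:aa} gives
\begin{equation}\label{eq:chi}
|\chi|+|\dot\chi|\le C\varepsilon_n\quad\text{on }\mathcal B_{n+1}.
\end{equation}

Since $\mathbf a$ has only odd harmonics,
\begin{gather*}
I_{n+1}^0+I_{n+1}^1=\sum_{j\ \mathrm{odd}}\int_{\mathcal B_{n+1}}\mathbf f_j\cdot\mathbf d\,e^{\ii jZ_{n+1}t}dt,\\
\mathbf f_j=\bigl(\mathbf a_j(k^0)-\mathbf a_j(k^1)e^{\ii j\chi}\bigr)e^{\ii j(\psi^0-Z_{n+1}t)} .
\end{gather*}
By \eqref{eq:aa}, \eqref{eq:chi} and Lemma \ref{le:freq}, $\|\mathbf f_j\|_\infty+\|\dot{\mathbf f}_j\|_\infty\le C\varepsilon_nj^{-2}$. Hence \eqref{eq:parts} gives
\begin{equation}\label{eq:bias}
|I_{n+1}^0+I_{n+1}^1|\le C\varepsilon_nm_{n+1}.
\end{equation}

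Set $P_n=\frac12(I_{n+1}^0+I_{n+1}^1)$ and $V_n=\frac12(I_{n+1}^0-I_{n+1}^1)$ on $\{N>n\}$, and set both to zero otherwise. Since each $I_n$ is bounded,
\[
\sum_{n<N}I_n=O(1)+\sum_{n<N_*}P_n+\sum_{n<N_*}(-1)^{\xi_n}V_n .
\]
We have $\mu^2N_*=O(Ar+1)$. Thus \eqref{eq:Sigma}, \eqref{eq:bias} and the Cauchy--Schwarz inequality give
\[
\E\sum_{n<N_*}|P_n|\le C\bigl(\Sigma+\mu\sqrt{N_*\Sigma}\bigr)=o(r).
\]
The variable $V_n$ depends neither on $\xi_n$ nor on any bit after $\xi_{n+1}$. Two terms $(-1)^{\xi_n}V_n$ whose indices differ by at least two are therefore orthogonal, because changing the bit with the larger index reverses the sign of their product. Since $|V_n|\le Cm_{n+1}$, the sum of these terms has second moment at most $C\Sigma$. The claim follows.
\end{proof}

\begin{lemma}[Contraction]\label{le:round}
There is a choice of $A$ such that, for small $\eta$, a round lasts at most $C\eta r^2$, keeps $R\le17r$, and ends with $R\le r/2$ with probability at least $0.999$.
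\end{lemma}

\begin{proof}
We first compute the damping. Let $\theta_l=\theta(l\eta)$. On $\mathcal B_n$, \eqref{eq:theta} gives $x/\rho=-\dot\theta/\rho_n+O(1/r)$. By \eqref{eq:rho} and \eqref{eq:u1}, the control changes $\rho$ by
\begin{align}
\int_{\mathcal B_n}\frac{u_1x}{\rho}dt&=\frac1{\rho_n}\sum_l\theta_l(\theta_{l+1}-\theta_l)+O(1/r)\notag\\
&=-\frac1{2\rho_n}\sum_l(\theta_{l+1}-\theta_l)^2+O(1/r),\label{eq:damp}
\end{align}
where $l$ runs over the $3/\eta$ samples in the block. The second equality follows by telescoping $\theta_l^2$.

For $\delta\in(0,1)$, let $\mathcal G$ be the event that $\eta Z$ is at distance at least $\delta$ from $\pi\mathbb Z$. The variable $\eta Z$ is uniform on an interval of length $8/\mu\ge c$. Hence $\mathbb P(\mathcal G)\ge1-C\delta$, and we fix $\delta$ so that $\mathbb P(\mathcal G)\ge0.9995$.

Since $\sin\theta=-k\sin\sigma$, for fixed $k$ the function $\theta(\psi,k)$ takes each value at no more than two phases. If $s\notin\pi\mathbb Z$, the phases $\psi,\psi+s,\psi+2s$ are distinct modulo $2\pi$, so the two successive increments of $\theta$ cannot both vanish. By compactness, the sum of their squares has a positive lower bound when $s$ is at distance at least $\delta$ from $\pi\mathbb Z$.

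For $n\ge r$, each sample advances $\psi$ by $\eta Z+O(\eta)$ and changes $k$ by $O(\eta)$. On $\mathcal G$ and for small $\eta$, the last sum in \eqref{eq:damp} is therefore at least $c/\eta$. In all other cases it is nonnegative. Summing over the blocks gives
\[
\rho_N\le\rho_0+\sum_{n<N}I_n+O(N_*/r)-c_1\mu\,(N-r-1)_+\mathbf 1_{\mathcal G},
\]
where $c_1>0$ does not depend on $A$.

Since $\mu N_*\ge Ar$ and $\mu\le C$, we can fix $A$ so that $c_1\mu(N_*-r-1)\ge2r$. Now $N_*/r=o(r)$. By \eqref{eq:start}, Lemma \ref{le:cancel} and Markov's inequality, with probability at least $0.999$,
\[
\rho_N\le7r/4-c_1\mu\,(N-r-1)_+ .
\]
This excludes both $\rho_N\ge2r$ and $N=N_*$. Hence $\rho_N\le r/8$. If $N=0$, the same conclusion follows directly from \eqref{eq:start}.

In Step 3, as long as $\rho\le r/4$, we have $z/R\ge0.8$. Then $\dot R\le-159$ and $|\dot\rho|\le1$ by \eqref{eq:rho}. Starting from $R\le17r$, the step ends in time less than $r/8$, before $\rho$ can reach $r/4$. The whole round lasts at most $r+3N_*\le C\eta r^2$.
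\end{proof}

\subsection{Global result}
\begin{theorem}[Randomized global attitude tracking]\label{th:random}
Consider \eqref{eq:plant} under Assumptions \ref{as:J}--\ref{as:ref}. There are constants $c,C>0$, depending only on $\J$, with the following property. If $\bar dh^2\le c$, the controller above has authority at most $C\bar d$, and for every initial state and every exogenous disturbance:
\begin{enumerate}[label=\roman*.]
\item There is an almost surely finite time $T$ such that
\[
\vartheta_e(t)\le C\bar dh^2,\quad\|\om_e(t)\|\le C\bar dh\quad\text{for all }t\ge T.
\]
\item With $\Omega=\|\om(0)\|$,
\[
\E T\le C\bigl(h\Omega^2+\Omega+\sqrt{\bar d}\bigr)/\bar d .
\]
\item There is no unwinding: if $\|\om_e(0)\|\le\sqrt{\bar d}$, then for all $t\ge0$ and every seed,
\[
\vartheta_e(t)\le\vartheta_e(0)+C\|\om_e(0)\|/\sqrt{\bar d}+C\bar dh^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
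We treat the three modes in turn.

\textit{Recovery.} Here $\|\mathbf u\|\le C$, so $\|\J^{-1}\tq\|\le C\bar d$. Let $r_j$ be the value of $R$ at the start of round $j$, and set $r_j=0$ if that round does not occur. Lemma \ref{le:round} gives
\[
\E r_{j+1}^2\le\bigl(\tfrac14+17^2\cdot10^{-3}\bigr)\E r_j^2\le0.6\,\E r_j^2 .
\]
The expected total duration is therefore at most $C\eta r_0^2$. In physical time, this is at most $Ch\Omega^2/\bar d$. In particular, the mode ends almost surely.

\textit{Braking.} The momentum $\mathbf L=\J\om$ satisfies $\dot{\mathbf L}=\mathbf L\times\om+\tq+\J\mathbf d_\alpha$. Consider a sample with $\|\mathbf L\|\le J_1/(2h)$ and $\|\om\|>2\sqrt{\bar d}$. The direction of $\mathbf L$ turns at a rate of at most $\|\om\|+5J_3\bar d/\|\mathbf L\|$. Over the next period, it turns by at most $1/2+Ch\sqrt{\bar d}\le\pi/3$. By \eqref{eq:brake},
\[
\tfrac{d}{dt}\|\mathbf L\|\le-2J_3\bar d+J_3\bar d=-J_3\bar d .
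\]
The mode starts with $\|\mathbf L\|\le\|\mathbf L(0)\|$, so it lasts at most $\Omega/\bar d+h$.

\textit{Tracking.} By construction and Assumption \ref{as:ref}, $\mathbf q_c$ has angular velocity $O(\sqrt{\bar d})$ and angular acceleration $O(\bar d)$. Initially $\boldsymbol\zeta=\dot{\boldsymbol\zeta}=\mathbf0$. While $\|\boldsymbol\zeta\|\le1$ and $\|\dot{\boldsymbol\zeta}\|\le\sqrt{\bar d}$, differentiating the error kinematics gives
\[
\ddot{\boldsymbol\zeta}=\J^{-1}\tq+\boldsymbol\Delta,\quad
\|\boldsymbol\Delta\|\le C_2\bigl(\bar d+\|\boldsymbol\zeta\|\,\|\J^{-1}\tq\|\bigr).
\]
Under \eqref{eq:deadbeat}, the one-period transition matrix of $(\boldsymbol\zeta,h\dot{\boldsymbol\zeta})$ on each axis is
\[
\begin{bmatrix}1/2&1/4\\-1&-1/2\end{bmatrix},
\]
whose square is zero. Thus, as long as $\|\boldsymbol\Delta\|\le2C_2\bar d$,
\[
\|\boldsymbol\zeta\|\le C\bar dh^2,\quad\|\dot{\boldsymbol\zeta}\|\le C\bar dh,\quad\|\J^{-1}\tq\|\le C\bar d .
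\]
For small $\bar dh^2$, these bounds imply strict versions of the three conditions used to derive them. They therefore hold for all time. After the time $\bar d^{-1/2}$ we have $\mathbf q_c=\mathbf q_d$, which proves (i) and (ii).

Under the hypothesis of (iii), $\|\om(0)\|\le2\sqrt{\bar d}$, so tracking begins at once. The cubic satisfies $\|\mathbf v\|\le\|\mathbf v_0\|+C\|\om_e(0)\|/\sqrt{\bar d}$, which proves (iii).
\end{proof}

Given any $K$ and $h$, Theorem \ref{th:random} applies to every $\bar d\le c\min\{K,h^{-2}\}$. The order of the torque is optimal. Indeed, holding a fixed attitude with $\|\om\|=O(\bar dh)$ against a constant disturbance of norm $\bar d$ requires $K\ge\bar d-O(\bar d^2h^2)$, by averaging \eqref{eq:plant} over time.

\section{Limits of Deterministic Control}\label{se:det}
We now show that randomization cannot be avoided. The idea is that $\rho$ is nearly conserved under a held torque, while a disturbance can increase it steadily. The exception occurs near the intermediate axis, where the body can linger long enough to be braked. The disturbance must therefore also prevent lingering.

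Assume $K\ge\bar d$, which loses no generality, and take $t_0=h$. The sampling period is now $1$. The control satisfies $\|\mathbf u\|\le U:=h^2\|\mathbf S\|K$. Every $\mathbf d$ with $\|\mathbf d\|\le D:=h^2\bar d/\|\mathbf S^{-1}\|$ is admissible, and $D\le U$.

In the next two lemmas, we consider one period $[0,1]$ with $r=\rho(0)\ge200U$ and inputs $\|\mathbf w\|\le2U$. Thus $|\rho-r|\le r/100$ throughout. We write $M=\max\{|x|,|z|\}$, and $\sat(\mathbf x)$ clips each component of $\mathbf x$ to $[-2r,2r]$.

\begin{lemma}[Leaving the intermediate axis]\label{le:dwell}
Let $\gamma\ge0$, $\epsilon>0$, and let $\hat{\mathbf w}$ be constant. On an interval of length at least $(2/r)\log(3+r^2/\epsilon)$, consider the four inputs
\[
\mathbf w=\hat{\mathbf w}+\gamma\sat(\mathbf x)+\epsilon[\pm1,0,\pm1]^\top
\]
from a common initial state. At least one of them gives $M\ge r/10$ at some time in the interval.
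\end{lemma}

\begin{proof}
Suppose not. Then all four solutions have $|p_\pm|\le r/5$ and $|y|\ge0.98r$. By the half-turn symmetry, assume $y>0$. Take the two solutions with last terms $\pm\epsilon[1,0,1]^\top$. Denote their differences by $\Delta$ and their averages by bars. The saturation is inactive, so \eqref{eq:p} gives
\begin{align*}
\Delta\dot p_+&=(\gamma+\bar y)\Delta p_++\bar p_+\Delta y+4\epsilon,\\
\Delta\dot p_-&=(\gamma-\bar y)\Delta p_--\bar p_-\Delta y,\\
\Delta\dot y&=\gamma\Delta y+\tfrac12(\bar p_-\Delta p_--\bar p_+\Delta p_+).
\end{align*}
Hence $W=((\Delta p_-)^2+2(\Delta y)^2)^{1/2}$ satisfies $\dot W\le\gamma W+|\bar p_+||\Delta p_+|$ almost everywhere. Let $G=\Delta p_+-W$, which starts at zero. The resulting lower bound on $\dot G$ is continuous in time, and where $G\ge0$ it is at least
\[
(\bar y-2|\bar p_+|)\Delta p_++4\epsilon\ge rG/2+4\epsilon .
\]
Thus $G$ stays nonnegative, and $G\ge(8\epsilon/r)(e^{rt/2}-1)$ after time $t$. At the end of the interval this exceeds $8r$, contradicting $G\le\Delta p_+\le2r/5$.
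\end{proof}

\begin{lemma}[Braking in one period]\label{le:brake}
Let $\mathbf w=\hat{\mathbf w}+\tilde{\mathbf w}(t)$, with $\hat{\mathbf w}$ constant and $\|\hat{\mathbf w}\|\le2U$. Let $0<g\le U$ and $\ell\ge\log(3+r^2/U)$. Suppose that
\begin{enumerate}[label=\roman*.]
\item $|\hat w_1|$, $|\hat w_3|$ and $|\hat w_3\pm\hat w_1|$ are all at least $g$, and $|\tilde w_1|+|\tilde w_3|\le g/4$;
\item every subinterval of length $\ell/r$ contains a time with $M\ge r/10$;
\item $U^2\ell\le gr^2/1080$.
\end{enumerate}
Then, with an absolute constant $C$,
\[
\frac{\rho(1)^2-r^2}{2}\ge\int_0^1\rho\,\nabla\rho\cdot\tilde{\mathbf w}\,dt-\frac{CU^2\ell}{g}.
\]
\end{lemma}

\begin{proof}
By (iii), $U\le r^2/1080$. Hence $|\dot M|\le\rho M+2U\le2rM$ whenever $M\ge r/30$. It follows that $M\ge r/30$ within $1/(2r)$ of any time with $M\ge r/10$. By (ii), the integral of $M$ over any subinterval of length $\ell/r$ is at least $1/60$. Every subinterval $\mathcal I'$ thus satisfies
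\begin{equation}\label{eq:length}
|\mathcal I'|\le\frac\ell r\Bigl(1+60\int_{\mathcal I'}M\,dt\Bigr).
\end{equation}

By (i) and \eqref{eq:p}, the functions $p_\pm\exp(\mp\int_0^t y\,ds)$ are strictly monotone, so each of $p_\pm$ vanishes at most once. The period splits into at most three intervals, each spent in one sector. Let $\mathcal I$ be one of them. The hypotheses are invariant under the symmetries, so we may assume that the sector is $\mathcal Q$, where $M=z$. By \eqref{eq:rho}, it suffices to show that
\[
\Bigl|\int_{\mathcal I}x\,dt\Bigr|+\Bigl|\int_{\mathcal I}y\,dt\Bigr|\le CU\ell/g .
\]
The first integral is at most $\pi+1$, by \eqref{eq:theta}.

For the second, we limit the time spent near the separatrix. By \eqref{eq:H}, \eqref{eq:theta} and (i),
\[
\sgn(\hat w_3)\frac d{dt}(H-2\hat w_1\theta)\ge\frac32gz-\frac{9U^2}{r}.
\]
Integrate between $t_1<t_2$ in $\mathcal I$, and use \eqref{eq:length}, (iii) and $|2\hat w_1\theta|\le2\pi U$. This gives
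\[
|H(t_2)-H(t_1)|\ge g\int_{t_1}^{t_2}z\,dt-14U .
\]
For $\lambda\ge U$, let $\mathcal I_\lambda$ be the smallest interval containing $\{t\in\mathcal I:H\le\lambda\}$. Since $H\ge0$, we obtain
\begin{equation}\label{eq:layer}
\int_{\mathcal I_\lambda}z\,dt\le15\lambda/g .
\end{equation}
By \eqref{eq:length} and \eqref{eq:layer}, $\int_{\mathcal I_U}|y|\,dt\le CU\ell/g$.

The rest of $\mathcal I$ consists of at most two intervals on which $H\ge U$. There, \eqref{eq:p} gives
\[
\Bigl|2y-\frac d{dt}\log\frac{p_+}{p_-}\Bigr|\le3U\Bigl(\frac1{p_+}+\frac1{p_-}\Bigr)=\frac{6Uz}{H}.
\]
Since $z^2=H+x^2$, we have $|\log(p_+/p_-)|\le\log(4z^2/H)\le C\ell$. By \eqref{eq:layer}, each range $\lambda/2\le H\le\lambda$ contributes at most $30/g$ to $\int z/H\,dt$. At most $C\ell$ such ranges cover $U\le H\le r^2$. For $H\ge r^2$, we have $z/H\le2/r$. Adding these bounds proves the claim.
\end{proof}

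\begin{theorem}[No deterministic global margin]\label{th:det}
Under Assumption \ref{as:J}, there are $c,C>0$, depending only on $\J$, with the following property. Let $h>0$, $K\ge\bar d>0$, and
\begin{equation}\label{eq:crit}
\Omega\ge C\Bigl(Kh+\frac{K^2}{\bar d^2h}\log\Bigl(3+\frac{\Omega^2}{\bar d}\Bigr)\Bigr).
\end{equation}
Suppose that $\om(0)$ is at distance at least $\Omega$ from both the major and the minor principal axis. Then, for every deterministic digital controller with period $h$ and authority $K$, there is a disturbance satisfying Assumption \ref{as:d} such that
\[
\|\om(t)\|\ge c(\Omega+\bar dt)\quad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
The function $r/\log(3+r^2/D)$ is increasing. Thus, for any prescribed absolute constant $C_0$, a suitable $C$ in \eqref{eq:crit} ensures that all $r\ge\rho(0)$ satisfy
\begin{equation}\label{eq:big}
r\ge C_0U,\qquad r\ge C_0(U/D)^2\log(3+r^2/D).
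\end{equation}
Consider a period that starts with such a value $\rho=r$ and with held control $\mathbf u$. Set
\[
g=D/12,\quad\delta=D/200,\quad\epsilon=\delta/10,\quad\gamma=\delta/(2r).
\]

Choose a constant $\mathbf d^0$ in the disk of radius $D/2$ in the $(x,z)$-plane, so that $\hat{\mathbf w}=\mathbf u+\mathbf d^0$ meets the first part of condition (i) in Lemma \ref{le:brake}. This is possible because the four excluded strips cover an area of at most $8gD<\pi D^2/4$. Apply
\[
\mathbf d=\mathbf d^0+\tilde{\mathbf w},\qquad\tilde{\mathbf w}=\gamma\sat(\mathbf x)+\epsilon[\pm1,0,\pm1]^\top .
\]
Select the signs by Lemma \ref{le:dwell} on consecutive intervals of length $(2/r)\log(3+r^2/\epsilon)$, and arbitrarily on a final shorter interval. Then $\|\mathbf d\|\le D$, and conditions (i) and (ii) hold with $\ell=4\log(3+r^2/\epsilon)$. Condition (iii) follows by multiplying the two inequalities in \eqref{eq:big}.

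The two coordinates that define $\rho$ are not clipped, so
\[
\rho\,\nabla\rho\cdot\tilde{\mathbf w}\ge\gamma\rho^2-\sqrt2\,\epsilon\rho\ge\delta r/4 .
\]
For large $C_0$, Lemma \ref{le:brake} and \eqref{eq:big} give $(\rho(1)^2-r^2)/2\ge\delta r/8$. Hence $\rho(1)\ge r+D/2000$.

Repeating this construction in every period yields $\rho(t)\ge\rho(0)/2+Dt/2000$. Since the controller is deterministic, the construction defines one function $\mathbf d(t)$ in advance. Applying that function reproduces the same trajectory. Returning to physical units completes the proof.
\end{proof}

The theorem covers every implementation of the laws in \cite{source} that delivers bounded held torques, including the adaptive law. It does not contradict statements made for continuous time and unlimited torque.

The same proof defeats a randomized controller if the disturbance may observe the state and the held torque. Hence the independence required in Assumption \ref{as:d} cannot be dropped from Theorem \ref{th:random}.

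\section{Recovery Time}\label{se:time}
In continuous time, a spin $\Omega$ can be removed in time proportional to $\Omega$. Our last result shows that the longer time in Theorem \ref{th:random} is, up to logarithms, a cost of sampling itself.

\begin{theorem}[Nearly quadratic time is necessary]\label{th:time}
Under Assumption \ref{as:J}, fix $h>0$ and $K\ge\bar d>0$. There is $c>0$, depending on $\J,h,K,\bar d$, such that the following holds for all large $\Omega$. Let $\om(0)$ be at distance at least $\Omega$ from the major and minor principal axes. For every randomized digital controller with period $h$ and authority $K$, there is a disturbance satisfying Assumption \ref{as:d} under which, with probability at least $1/2$,
\[
\|\om(t)\|\ge c\Omega\quad\text{for all }t\le c\Omega^2/\log^3\Omega .
\]
\end{theorem}

\begin{proof}
Use the units of Section \ref{se:det}, and let constants depend also on $h,K,\bar d$. Put $r_0=h\Omega/\|\mathbf S^{-1}\|\le\rho(0)$ and $\epsilon=r_0^{-2}$.

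We first use a random disturbance, independent of the seed. In each period, draw $\mathbf d^0$ uniformly from the disk of radius $D/2$ in the $(x,z)$-plane. Divide the period into intervals of length $T_0=(4/r_0)\log(3+r_0^4)$, with a shorter last interval. On each, add one of the four vectors $\epsilon[\pm1,0,\pm1]^\top$, chosen uniformly. All draws are independent.

Call a period \textit{critical} if it starts with $r=\rho\in[r_0/2,r_0]$. Condition on the history and on the held control $\mathbf u$ of such a period. For $\hat{\mathbf w}=\mathbf u+\mathbf d^0$, let
\[
g=\min\{U,|\hat w_1|,|\hat w_3|,|\hat w_3+\hat w_1|,|\hat w_3-\hat w_1|\}.
\]
Then $\mathbb P(g\le s)\le Cs$, and so $\E[g^{-1}\mathbf1_{\{g\ge1/r_0\}}]\le C\log r_0$.

By Lemma \ref{le:dwell} with $\gamma=0$, each full interval reaches $M\ge r/10$ with conditional probability at least $1/4$. Let $B=\lceil7\log r_0\rceil$. The probability that some $B$ consecutive intervals in the period all fail is at most $r_0(3/4)^B\le1/r_0$.

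Thus, outside an event of probability $O(1/r_0)$, we have $g\ge1/r_0$, and Lemma \ref{le:brake} applies with $\ell=r(B+1)T_0=O(\log^2r_0)$. The decrease of $\rho$ is then at most $C(\epsilon+\ell/(gr_0))$. On the exceptional event, it is at most $2U$. Consequently,
\[
\E\,(r-\rho(1))_+\le C\log^3r_0/r_0 .
\]

Before $\rho$ can fall below $r_0/2$ at a sampling instant, its decreases over critical periods must add up to at least $r_0/2-2U\ge r_0/4$. By Markov's inequality, this happens within $n$ periods with probability at most $Cn\log^3r_0/r_0^2$. The bound is at most $1/2$ for $n\le cr_0^2/\log^3r_0$. By Fubini's theorem, it also holds for some fixed realization of the disturbance. Between samples, $\rho$ changes by at most $2U$, which completes the proof.
\end{proof}

\section{Conclusion}
For a known triaxial body with bounded held torques, global robustness against exogenous disturbances is impossible for deterministic controllers. A randomized controller achieves it almost surely when $\bar d\le c\min\{K,h^{-2}\}$. That controller is unwinding-free, uses a torque of optimal order, and has a recovery time whose dependence on the spin is optimal up to a factor of order $\log^3\Omega$.

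These results concern which global guarantees are possible. The obstruction appears when the body turns through many radians per sample, far beyond the rates expected in a hand launch with a 500 Hz loop, and we have not optimized any constant. The positive theorem also relies on exact inertia and measurements. It does not cover motor lag, state-dependent disturbances or position control. Extending it to uncertain inertia, and deciding whether any authority above $\bar d$ suffices for small $h$, are natural next questions.

\end{document}
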